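# One wrong model is enough: complete learning under repeated decision-based model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision-based model selection (DBMS) uses one resampled data set to choose among the decisions proposed by a correct model and by several simplified models. We ask what is learned when DBMS is applied, period after period, to data generated by its own decisions. We answer this in the $d$-dimensional version of the Gaussian example of den Boer and Sierag, where each simplified model is a fixed guess. For a sufficiently informative initial design and almost every parameter, the estimates converge almost surely to the projection of the true parameter on an explicit Krylov subspace. For a generic design, a single arbitrary nonzero guess therefore gives complete learning in every dimension, whereas the correct model alone does not. The guess is used at most $(\log T)^{1/2+o(1)}$ times in $T$ periods. An orthogonal design, in contrast, requires $d-1$ guesses.

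*Keywords:* Model selection, Data-driven optimization, Incomplete learning, Least squares, Controllability

## 1. Introduction

### 1.1. Motivation

A misspecified model can be useful because its decisions are less noisy than those of a correct model. To exploit this, den Boer and Sierag (2021) introduced DBMS. Each model proposes a decision, a new data set is simulated from the fitted correct model, and the proposal that performs best under the re-estimated parameter is implemented. Their consistency result concerns a fixed sequence of design points and assumes that the estimator is consistent. In their closing remarks they suggest using DBMS in dynamic problems.

In a dynamic problem the decisions are the design points, and consistency cannot be assumed. A decision maker who always follows the correct model may settle on a poor decision that never contradicts her estimate. A wrong model then has a second use, because selecting it is an experiment. *How many wrong models does DBMS need in order to learn the optimal decision?*

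Counting equations suggests about $d$ models for $d$ unknown parameters. If the estimates converge and there is one fixed alternative, then in the limit only two decisions are taken, and these identify only two linear functions of the parameter. We show that this count is right for orthogonal initial designs, but that one alternative suffices for generic ones.

### 1.2. Literature

*Incomplete learning.* Lai and Robbins (1982) showed that iterated least squares can converge to a wrong decision with positive probability. Den Boer and Zwart (2014) did so for pricing, and Keskin and Zeevi (2018) for scalar problems with an uninformative decision. Kaji, Kandori, and Yamamoto (2026) study persistent misperception in correctly specified models. For finite model classes, Slivkins, Xu, and Zuo (2025) prove that greedy decisions can fail precisely when there is a *decoy*: a wrong model that correctly predicts the outcome of its own, suboptimal, recommendation. For $d\ge3$ our problem has a continuum of parameters that correctly predict the outcomes of both available decisions, yet DBMS avoids all the wrong ones.

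*Conditions that guarantee learning.* The sufficient conditions known to us all supply variation in every direction that has to be learned. This is done by experiments that span the decision space (den Boer, 2014; Keskin & Zeevi, 2014; Rusmevichientong & Tsitsiklis, 2010), by diverse covariates (Bastani, Bayati, & Khosravi, 2021), or by optimizing against a fully perturbed estimate (Abeille & Lazaric, 2017). These methods come with regret rates, which we do not provide. Our point is that experiments at a single fixed decision already force complete learning.

*Randomizing over a few models.* Ensemble sampling acts greedily for a randomly chosen member of a family of perturbed estimates. The guarantee of Janz, Litvak, and Szepesvári (2024) uses of the order of $d\log T$ members. Afshar, Zhang, and Pacchiano (2026) use posterior sampling to choose among bandit algorithms. In our setting DBMS is Thompson sampling restricted to the greedy decision and a few alternatives that are never updated.

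*Adaptive control.* A controllable linear system spreads a scalar input over its whole state space (Green & Moore, 1986), and poorly excited adaptive systems can exhibit bursts (Anderson, 1985). Our criterion has the form of the controllability test of Hautus (1969), although the underlying system is static. The estimator provides the dynamics. We analyze it through the Bayesian embedding of Sternby (1977) and Kumar (1990).

### 1.3. Contributions

We determine the limit of repeated DBMS for any dimension and any finite collection of nonzero guesses. As a consequence, the number of guesses needed for complete learning is exactly $\max\{1,\mu-1\}$, where $\mu$ is the largest multiplicity of an eigenvalue of the initial design matrix.

The main tool is an amplification effect. On their own, $n$ observations at a guess would reduce the variance of its estimated response to order $1/n$. We prove that, together with the greedy decisions in between, they reduce it to at most $n^{-2+o(1)}$.

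### 1.4. Organization of the paper

Section 2 gives the framework and the main result. Section 3 explains the mechanism and contains the proofs, and Section 4 concludes. The appendix proves a bound on products of random matrices.

## 2. Repeated decision-based model selection

### 2.1. Mathematical framework

A decision $x_t\in\mathbb R^d$ produces the observation $y_t=x_t^\top\theta^*+\epsilon_t$, where $\theta^*$ is unknown and the $\epsilon_t$ are independent standard normal variables. The reward is $2y_t-|x_t|^2$, so the expected reward function is
$$r(x,\theta)=2\theta^\top x-|x|^2=|\theta|^2-|x-\theta|^2 .$$
For $d=1$ this is the example in Section 3.1.2 of den Boer and Sierag (2021), up to a term that does not depend on $x$. Any positive definite quadratic cost reduces to this form by a linear change of coordinates.

An initial data set $(x_i,y_i)_{i\le n_0}$ is given and treated as fixed. For $t\ge n_0$ put
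$$V_t=\sum_{i\le t}x_ix_i^\top,\qquad \Sigma_t=V_t^{-1},\qquad \hat\theta_t=\Sigma_t\sum_{i\le t}x_iy_i .$$
We assume throughout that
$$V_{n_0}\succeq 4I, \tag{1}$$
that is, the initial standard error is at most $1/2$ in every direction.

The correct model $M^{(0)}$ proposes the decision $\hat\theta_t$. For $k=1,\dots,K$, the simplified model $M^{(k)}$ asserts that $\theta^*$ equals a fixed *guess* $c_k\ne0$, and proposes $c_k$. The least-squares estimate from a resampled data set is $\theta_t^r=\hat\theta_t+\Sigma_t^{1/2}Z_t$, where $Z_t$ is a fresh standard normal vector. Repeated DBMS is therefore the policy
$$x_{t+1}\in\arg\max_{x\in\{\hat\theta_t,c_1,\dots,c_K\}} r(x,\theta_t^r), \tag{DBMS}$$
with ties going to the smallest model index. We call time $t$ *greedy* if $M^{(0)}$ is selected, and a *trial* otherwise. Let $N_T$ be the number of trials before time $T$, and let $\mathrm{Regret}(T)=\sum_{t\le T}|x_t-\theta^*|^2$.

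### 2.2. Main result

Let $\mathcal K$ be the smallest $V_{n_0}$-invariant subspace that contains $\hat\theta_{n_0},c_1,\dots,c_K$, and let $\Pi$ be the orthogonal projection on $\mathcal K$.

**Theorem 1.** *Let $K\ge1$. For Lebesgue-almost every $\theta^*$, with probability one,*

*(i) $\hat\theta_t\to\Pi\theta^*$;*

*(ii) $N_T=O\big((\log T)^{1/2+\delta}\big)$ for every $\delta>0$.*

*Consequently $\mathrm{Regret}(T)/T\to|\theta^*-\Pi\theta^*|^2$.*

We call learning *complete* if $\hat\theta_t\to\theta^*$ almost surely for almost every $\theta^*$.

**Corollary 1.** *Let $\mu$ be the largest multiplicity of an eigenvalue of $V_{n_0}$, and suppose that $\hat\theta_{n_0}$ is not orthogonal to any eigenspace of $V_{n_0}$. The least number of guesses for which learning can be complete is $\max\{1,\mu-1\}$, and almost every choice of that many guesses achieves it. If $\mu=1$, any single nonzero guess does.*

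The condition on $\hat\theta_{n_0}$ holds with probability one when the initial observations are drawn from the model. Generic designs have $\mu=1$. Orthogonal designs, by which we mean $V_{n_0}\propto I$, have $\mu=d$.

## 3. Discussion and analysis

### 3.1. Intuition behind the result

This subsection is informal. Suppose that some directions are never learned, and let $\kappa$ be the component of a guess in those directions. DBMS keeps experimenting while the response at a guess is uncertain, so $\kappa$ must tend to zero. A trial does rotate the unlearned directions away from the guess. It multiplies $\kappa$ by about $1-h$, where $h$ is the variance of the estimated response at the guess. If $h$ were $1/n$ at the $n$th trial, $\kappa$ would indeed vanish.

However, a trial also displaces the estimate, and with it the greedy decision. The displaced decision is informative and displaces the estimate again. Most of these cascades die out, but the rare large ones bring $h$ down to about $n^{-2}$ or less. The product of the factors $1-h$ is then positive, and $\kappa$ cannot vanish.

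Section 3.3 proves the bound on $h$. Section 3.4 shows that the greedy decisions cannot cancel $\kappa$ either.

### 3.2. Conventions and an invariant subspace

In Sections 3.2–3.5 we take $K\ge1$ and draw $\theta^*$ from $N(\hat\theta_{n_0},\Sigma_{n_0})$. By Fubini's theorem it suffices to prove Theorem 1 almost surely under this measure.

Let $\mathcal F_t$ be the history up to and including $y_t$, and let $\mathcal G_t=\mathcal F_t\vee\sigma(Z_t)$. Given $\mathcal G_t$, the law of $\theta^*$ is $N(\hat\theta_t,\Sigma_t)$. With $\|u\|_t^2=u^\top\Sigma_tu$, the least-squares recursion reads
$$\hat\theta_{t+1}=\hat\theta_t+\eta_{t+1}\Sigma_{t+1}x_{t+1},\qquad \eta_{t+1}:=y_{t+1}-x_{t+1}^\top\hat\theta_t=\sqrt{1+\|x_{t+1}\|_t^2}\;\xi_{t+1}, \tag{2}$$
where $\xi_{t+1},\xi_{t+2},\dots$ are i.i.d. standard normal and independent of $\mathcal G_t$.

The martingale $\hat\theta_t$ converges to a limit $\hat\theta_\infty$, so the decisions are bounded on each path. The matrices $\Sigma_t$ decrease to a limit $S$. Given $\mathcal F_\infty$, the law of $\theta^*$ is $N(\hat\theta_\infty,S)$, and hence
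$$v^\top\hat\theta_\infty=v^\top\theta^*\quad\text{for all }v\in\ker S. \tag{3}$$

We use four standard facts, each valid almost surely.

* **(P1)** If $Y_t\in[0,1]$ is $\mathcal G_t$-measurable, then $\sum Y_t$ and $\sum\mathbb E[Y_t\mid\mathcal F_t]$ converge or diverge together. This is Lévy's extension of the Borel–Cantelli lemmas.
* **(P2)** If $X_t\in[0,1]$ is $\mathcal G_t$-measurable and the drifts $\mathbb E[X_{t+1}\mid\mathcal G_t]-X_t$ have summable negative parts, then their positive parts are summable. This is the theorem of Robbins and Siegmund (1971), applied to $1-X_t$.
* **(P3)** Let $s_1<s_2<\cdots$ be $(\mathcal G_t)$-stopping times, and let $A$ be a set of sequences of positive standard Gaussian measure. If all $s_n$ are finite, then $(\xi_{s_n+1},\xi_{s_n+2},\dots)\in A$ for infinitely many $n$. This follows from Lévy's zero-one law.
* **(P4)** Let $g_t\ge0$ be $\mathcal G_t$-measurable, and let $f_t=f(\xi_{t+1},\xi_{t+2},\dots)\ge0$ satisfy $\mathbb Ef_t^{3/4}<\infty$. If $\sum g_t^{3/4}<\infty$, then $\sum g_tf_t<\infty$. Indeed, $\sum_t(g_tf_t)^{3/4}\mathbf 1\{\sum_{s\le t}g_s^{3/4}\le M\}$ has finite mean for each $M$.

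All other arguments are pathwise. The positive constants $b,C$ and the symbols $O,o$ may depend on the path, and estimates are meant for sufficiently large times. We apply (P1)–(P4) only to countable families of processes, so their parameters may also be chosen depending on the path.

Let $\mathcal K_t$ be the smallest $V_t$-invariant subspace containing $\hat\theta_t$ and the guesses.

**Proposition 1.** *Almost surely, $\mathcal K_t=\mathcal K$ for all $t$.*

**Proof.** The space $\mathcal K_t$ contains $x_{t+1}$. It is therefore invariant under $V_{t+1}$ and $\Sigma_{t+1}$, and by (2) it contains $\hat\theta_{t+1}$. Thus $\mathcal K_{t+1}\subset\mathcal K_t$.

Conversely, $x_{t+1}\in\mathcal K_{t+1}$. This is clear for a trial. At a greedy time $x_{t+1}=(I+\eta_{t+1}\Sigma_{t+1})^{-1}\hat\theta_{t+1}$, where the inverse exists almost surely. Hence $\mathcal K_{t+1}$ is $V_t$-invariant, and by (2) it contains $\hat\theta_t$. □

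All decisions thus lie in $\mathcal K$, and every $\Sigma_t$ is block diagonal with respect to $\mathcal K\oplus\mathcal K^\perp$. The process is an instance of the same problem on $\mathcal K$, with parameter $\Pi\theta^*$. We therefore assume until the end of Section 3.5 that $\mathcal K=\mathbb R^d$. By (3), Theorem 1(i) will follow from $S=0$.

### 3.3. The information generated by a trial

Write
$$\ell_t=\|\hat\theta_t\|_t^2,\qquad h_{k,t}=\|c_k\|_t^2,\qquad h_t=\max_kh_{k,t}.$$
Let $n_{k,t}$ be one plus the number of selections of $c_k$ before time $t$. The sequence $h_{k,t}$ is nonincreasing, and $h_{k,t}\le C/n_{k,t}$ because $V_t\succeq(n_{k,t}-1)c_kc_k^\top$. Let $\pi_{k,t}$ be the probability, given $\mathcal F_t$, that $c_k$ is selected, and put $\pi_t=\sum_k\pi_{k,t}$.

**Proposition 2.** *Almost surely:*

*(a) $Sc_k=0$, $c_k^\top\hat\theta_\infty\ne0$ and $\hat\theta_\infty\ne c_k$ for all $k$.*

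*(b) $\pi_{k,t}\le\exp(-b/\max\{h_{k,t},\ell_t\})$. If $\ell_t\le h_t/4$, then $\pi_t\ge\exp(-C/h_t)$.*

*(c) For all $\delta\in(0,1]$, the series $\sum_t\ell_t^{1+\delta}$, $\sum_{t\text{ trial}}\ell_t^\delta$ and $\sum_t\pi_t^2$ converge.*

**Proof.** We begin with the usual determinant count (cf. Lattimore & Szepesvári, 2020, Chapter 19). Suppose that $\|x_{t+1}\|_t^2\ge u$ at $m$ different times, where $0<u\le1$. Deleting all other non-initial observations only increases these quantities, so comparing determinants gives $(1+u)^m\le(1+Cm)^d$. Hence $m=O(u^{-1}\log(2/u))$, and
$$\sum_t\|x_{t+1}\|_t^{2+2\delta}<\infty . \tag{4}$$
In particular, $Sx_t\to0$.

(a) Suppose that $c^\top Sc>0$ for a guess $c$. For each $L$ we have $|Z_t-LS^{1/2}c|<1$ infinitely often. At late such times, every candidate $x$ satisfies $|r(x,\theta_t^r)-2Lx^\top Sc|\le C$, with $C$ independent of $L$. For large $L$ this forces $x_{t+1}^\top Sc\ge c^\top Sc/2$, contradicting $Sx_t\to0$. So $Sc_k=0$. By (3), $c_k^\top\hat\theta_\infty=c_k^\top\theta^*$, which almost surely differs from both $0$ and $|c_k|^2$.

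(b) The conditional probability that $c_k$ is preferred to $\hat\theta_t$ is
$$\Phi\Big(-\frac{|c_k-\hat\theta_t|^2}{2\|c_k-\hat\theta_t\|_t}\Big),$$
where $\Phi$ is the standard normal distribution function. This probability lies between $\pi_{k,t}$ and $\pi_t$. By (a), the numerator has a positive limit. The claims follow from Gaussian tail bounds and $\big|\|c_k-\hat\theta_t\|_t-\sqrt{h_{k,t}}\big|\le\sqrt{\ell_t}$.

(c) By (a), the conditional probability of a greedy time is bounded away from zero. The first series therefore converges by (4) and (P1).

The series $\sum_t\pi_{k,t}n_{k,t}^{-2}$ converges, since its mean is at most $\sum_n n^{-2}$. If $\ell_t^\delta>n_{k,t}^{-2}$, then $\max\{h_{k,t},\ell_t\}\le C\ell_t^{\delta/2}$, and (b) gives $\pi_{k,t}\le C\ell_t^2$. Thus $\sum\pi_{k,t}\ell_t^\delta<\infty$, and the second series converges by (P1).

Finally, (b) gives $\pi_{k,t}^2\le C\pi_{k,t}(n_{k,t}^{-2}+\ell_t^2)$, which is summable. □

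The next result is the amplification effect. Its proof follows the gap between the least-squares prediction at a guess and a ridge prediction. The gap is negligible before a trial, the trial opens it, and closing it again uses up posterior variance.

**Proposition 3.** *Almost surely, $h_{k,t}=O(n_{k,t}^{-2+\delta})$ for all $k$ and all $\delta>0$.*

**Proof.** Fix a guess $c=c_k$ that is selected infinitely often, since otherwise there is nothing to prove. Write $n_t=n_{k,t}$. We show, for rational $a\in[\frac12,1)$ and $\delta\in(0,\frac12)$, that
$$h_{k,t}=O(n_t^{-2a})\quad\Longrightarrow\quad h_{k,t}=O(n_t^{-1-a+\delta}). \tag{5}$$
The hypothesis holds for $a=1/2$, and the iterates of $a\mapsto(1+a-\delta)/2$ converge to $1-\delta$. So (5) suffices.

Put $\psi(y)=1-e^{-|y|}$ and
$$W_t=(V_t+n_t^3I)^{-1},\qquad F_t=n_t^3\,c^\top W_t\hat\theta_t,\qquad X_t=n_t^{-\delta}\psi(n_t^aF_t).$$
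Since $W_t\preceq\Sigma_t$, we have $|F_t|\le Cn_t^3\sqrt{\ell_t}$. Together with $\psi(y)\le|y|^{\delta/4}$, this gives
$$X_t\le C\ell_t^{\delta/8}. \tag{6}$$
The sequence $H_t=c^\top(\Sigma_t+W_t)c$ is nonincreasing and $O(n_t^{-2a})$. Therefore
$$\sum_tn_t^{2a-\delta}(H_t-H_{t+1})\le C\sum_tH_t^{-1+\delta/(2a)}(H_t-H_{t+1})<\infty . \tag{7}$$

Let $t$ be greedy. By (2), the Sherman–Morrison formula and the identity $n_t^3W_{t+1}\Sigma_{t+1}=\Sigma_{t+1}-W_{t+1}$,
$$F_{t+1}=\frac{F_t}{1+\hat\theta_t^\top W_t\hat\theta_t}+\eta_{t+1}\,c^\top(\Sigma_{t+1}-W_{t+1})\hat\theta_t .$$
The Sherman–Morrison formula also gives $(c^\top\Sigma_{t+1}\hat\theta_t)^2\le c^\top(\Sigma_t-\Sigma_{t+1})c$, and likewise for $W$. The last term above thus has conditional variance at most $C(H_t-H_{t+1})$. The function $\psi(y)+y^2/2$ is convex, and $\psi(y/(1+u))\ge(1-u)\psi(y)$ for $u\ge0$. Hence
$$\mathbb E[X_{t+1}\mid\mathcal G_t]-X_t\ge-\ell_tX_t-Cn_t^{2a-\delta}(H_t-H_{t+1}).$$

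At any trial the drift is at least $-X_t$. If $c$ itself is selected, then $F_{t+1}$ is conditionally Gaussian with standard deviation at least
$$c^\top(\Sigma_{t+1}-W_{t+1})c\ge h_{k,t+1}-|c|^2n_{t+1}^{-3}.$$
A Gaussian variable $Y$ with standard deviation $s$ has $\mathbb E\psi(Y)\ge b\min\{1,s\}$. Since $n_{t+1}^ah_{k,t+1}\to0$, the drift at such a time is at least
$$b\,n_{t+1}^{a-\delta}h_{k,t+1}-Cn_{t+1}^{-2}-X_t .$$

All the negative terms are summable over the times at which they occur, by (6), (7) and Proposition 2(c). So (P2) gives $\sum_nn^{a-\delta}h^{(n)}<\infty$, where $h^{(n)}$ is the value of $h_{k,t}$ when $n_t$ first equals $n$. As $h^{(n)}$ is nonincreasing, $h^{(n)}=O(n^{-1-a+\delta})$. This proves (5). □

Let $\tau_1<\tau_2<\cdots$ be the trial times.

**Proposition 4.** *Almost surely $h_t=O(1/\log t)$. If there are infinitely many trials, then $h_{\tau_n}=O(n^{-2+\delta})$ for all $\delta>0$, and*
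$$\tau_{n+1}-\tau_n\ge\exp(b/h_{\tau_n})\quad\text{for all large }n. \tag{8}$$

**Proof.** Let $C$ be as in Proposition 2(b), and suppose that $h_t\ge4C/\log t$. Since $\sum\ell_s^2<\infty$, only $O(\log^2t)$ times $s$ have $\ell_s>h_t/4$. At the other late times $s\le t$ we have $\pi_s\ge t^{-1/4}$. For large $t$ this contradicts $\sum\pi_s^2<\infty$, which proves the first claim.

Next fix a large integer $L$, and suppose that $h_t>Lh_{k,t}$. If $\ell_t>h_{k,t}$, then $\pi_{k,t}\le C\ell_t^2$. Otherwise $\pi_{k,t}\le\exp(-bL/h_t)\le\pi_t^2$. By (P1), the guess selected at a trial thus satisfies $h_t\le Lh_{k,t}$, with finitely many exceptions. Proposition 3 now gives $\sum_nh_{\tau_n}^p<\infty$ for all $p>1/2$. By monotonicity, $h_{\tau_n}=O(n^{-1/p})$.

Finally, $\pi_t\le K\exp(-2b/h_t)+C\ell_t^2$ for a sufficiently small rational $b$. The sum of $\pi_t$ over the union of the intervals $(\tau_n,\tau_n+\exp(b/h_{\tau_n})]$ is therefore at most
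$$K\sum_n\exp(-b/h_{\tau_n})+C\sum_t\ell_t^2<\infty.$$
By (P1), only finitely many trials fall in this union. □

By (8), $\log\tau_{n+1}\ge bn^{2-\delta}$ for every $\delta>0$. This proves Theorem 1(ii).

### 3.4. The directions that are not learned

In this subsection we work on the event $S\ne0$. By (1), the positive eigenvalues of $S$ lie in $[\sigma_0,1/4]$ for some rational $\sigma_0>0$. Let $P$ be the orthogonal projection on the range of $S$.

Take $\alpha$ and $\varrho$ from Lemma A.1 in the appendix. Round the positive eigenvalues of $S$ to rationals in $[\sigma_0,1/4]$, with error at most $\alpha/2$, and let $\beta$ be the function that the lemma assigns to the rounded eigenvalues. Put $B_t=\beta(\xi_{t+1},\xi_{t+2},\dots)$, and fix an integer $R\ge\max\{2/\sigma_0,2/\alpha\}$. All these choices range over countable sets.

Let $P_t$ be the spectral projection of $V_t$ for the eigenvalues not exceeding $R$, and put $Q_t=I-P_t$. For large $t$ these eigenvalues are at most $R/2$ and their number is constant. The other eigenvalues tend to infinity, and $P_t\to P$. For complex $z$ with $|z|\le R$, let $G_t(z)$ be the inverse of $V_t-z$ on the range of $Q_t$, extended by zero. Then
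$$|u^\top G_t(z)v|\le2\|u\|_t\|v\|_t . \tag{9}$$

For a guess $c$, define
$$\omega_t=P_t\hat\theta_t,\qquad \kappa_t=P_tc,\qquad \varphi_t(z)=c^\top G_t(z)\hat\theta_t .$$
We have $|\omega_t|^2\le C\ell_t$, and $\kappa_t\to0$ by Proposition 2(a).

Let $\|\cdot\|_R$ be the $L^2$ norm for the uniform distribution on the circle $|z|=R$, and put $(Df)(z)=(f(z)-f(0))/z$. For $f$ analytic on the closed disc, $\|Df\|_R\le\|f\|_R/R$, and $|f(z)|\le2\|f\|_R$ when $|z|\le R/2$.

We need two properties of $\varphi_t$. Multiplying it by $\prod_i(1-z/\lambda_i)$, where $\lambda_i$ runs through the large eigenvalues of $V_t$, gives a polynomial $p_t$ of degree less than $d$. Its leading coefficient is $\pm c^\top Q_t\hat\theta_t/\prod_i\lambda_i$. Here $\lambda_i\to\infty$, $\lambda_i=O(t)$, and $c^\top Q_t\hat\theta_t\to c^\top\hat\theta_\infty\neq0$. Thus
$$\|\varphi_t-p_t\|_R=o(\|\varphi_t\|_R),\qquad \|\varphi_t\|_R\ge bt^{-d}. \tag{10}$$

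Next we record the effect of one observation, using the rank-one update formula for eigenvectors (Bunch, Nielsen, & Sorensen, 1978). Write $x=x_{t+1}$. A unit eigenvector $v$ of $V_{t+1}$ with eigenvalue $\lambda\le R$ satisfies $(V_t-\lambda)v=-(x^\top v)x$, so that
$$Q_tv=-(x^\top v)G_t(\lambda)x.$$
Both factors on the right are $O(\|x\|_t)$. The projections $P_t$ and $P_{t+1}$ have equal rank, and therefore
$$\|P_{t+1}-P_t\|=\|Q_tP_{t+1}\|\le C\|x\|_t^2,\qquad |P_{t+1}P_tu|\ge(1-C\|x\|_t^4)|P_tu| \tag{11}$$
for every $u$. Taking the inner product of $Q_tv$ with $u$ gives
$$P_{t+1}u=P_{t+1}P_tu-\gamma(V_{t+1})P_{t+1}x,\qquad \gamma(z):=u^\top G_t(z)x, \tag{12}$$
where $\gamma(V_{t+1})$ acts on the range of $P_{t+1}$. For $u=x$ this yields, by (4) and (9),
$$P_{t+1}x=P_tx+o(|P_tx|). \tag{13}$$

**Proposition 5.** *At late greedy times,*
$$\omega_{t+1}=(P+\xi_{t+1}S)\omega_t+o\big((1+|\xi_{t+1}|)|\omega_t|\big), \tag{14}$$
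$$\kappa_{t+1}=P_{t+1}\kappa_t-\varphi_t(V_{t+1})P_{t+1}\hat\theta_t, \tag{15}$$
$$\varphi_{t+1}=(I+\eta_{t+1}D)\tilde\varphi_t,\quad\text{where }\ \|\tilde\varphi_t-\varphi_t\|_R\le C\ell_t\big(\|\varphi_t\|_R+|\kappa_t||\omega_t|\big). \tag{16}$$

**Proof.** Here $x=\hat\theta_t$. By (2), $\omega_{t+1}=(I+\eta_{t+1}\Sigma_{t+1})P_{t+1}x$, so (13) gives (14). Equation (15) is (12) with $u=c$.

Put $\tilde\varphi_t(z)=c^\top G_{t+1}(z)x$. The identity in (16) follows from (2) and $G_{t+1}(z)\Sigma_{t+1}=(G_{t+1}(z)-G_{t+1}(0))/z$.

For the bound, consider on the circle $|z|=R$ the functions $f(z)=c^\top(V_t-z)^{-1}x$ and $\tilde f(z)=c^\top(V_{t+1}-z)^{-1}x$. The Sherman–Morrison formula gives
$$\tilde f(z)=\frac{f(z)}{1+x^\top(V_t-z)^{-1}x},\qquad |x^\top(V_t-z)^{-1}x|\le2\ell_t .$$
Hence $\|\tilde f-f\|_R\le C\ell_t\|f\|_R\le C\ell_t(\|\varphi_t\|_R+|\kappa_t||\omega_t|)$. The functions $\varphi_t$ and $\tilde\varphi_t$ are obtained from $f$ and $\tilde f$ by deleting the negative powers in their Laurent series. This operation is a contraction for $\|\cdot\|_R$. □

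**Proposition 6.** *There are a constant $C_0$ and a summable sequence $e_u\ge0$ such that, if $s$ is large and $s,\dots,t-1$ are greedy, then for every guess*
$$|\omega_t|\le B_s\varrho^{t-s}|\omega_s|,\qquad |\kappa_t|\ge\Big(1-\sum_{u=s}^{t-1}e_u\Big)|\kappa_s|-C_0B_s\|\varphi_s\|_R|\omega_s| .$$

**Proof.** Put $a_j=1+\alpha(1+|\xi_j|)$. By (14), we can write $\omega_j=A_j\omega_{j-1}$ with $\|A_j-(P+\xi_jS)\|\le\frac\alpha2(1+|\xi_j|)$. Lemma A.1 then gives
$$|\omega_v|\prod_{j=u+1}^va_j\le B_u\varrho^{v-u}|\omega_u|\qquad(s\le u\le v\le t). \tag{17}$$
This contains the first claim.

By (16) and $R\ge2/\alpha$, we have $\|\varphi_{u+1}\|_R\le a_{u+1}(\|\varphi_u\|_R+C\ell_u|\kappa_u||\omega_u|)$. Iterating this, and using (17) and $|\omega_u|^2\le C\ell_u$, we obtain
$$\sum_{v=s}^{t-1}\|\varphi_v\|_R|\omega_v|\le CB_s\|\varphi_s\|_R|\omega_s|+C\sum_{u=s}^{t-1}\ell_u^2B_u|\kappa_u| .$$
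By (11), (13) and (15), $\big||\kappa_{v+1}|-|\kappa_v|\big|\le C\ell_v^2|\kappa_v|+C\|\varphi_v\|_R|\omega_v|$. Since $B_u\ge1$, it follows that
$$\max_{s\le v\le t}\big||\kappa_v|-|\kappa_s|\big|\le CB_s\|\varphi_s\|_R|\omega_s|+C\Big(\sum_{u=s}^{t-1}\ell_u^2B_u\Big)\max_{s\le v\le t}|\kappa_v| .$$
The series $\sum\ell_u^2B_u$ converges by (P4), because $\sum\ell_u^{3/2}<\infty$. For large $s$ the coefficient of the last maximum is therefore at most $1/2$. The second claim follows with $e_u=2C\ell_u^2B_u$ and $C_0=2C$. □

Proposition 6 leaves open that $\kappa$ is always so small that later greedy steps cancel it. We now exclude this. Let $s_n=\tau_n+1$ if there are infinitely many trials, and $s_n=n_0+n$ otherwise. We apply (P3) to each of these two sequences of stopping times separately.

**Proposition 7.** *Let $c=c_1$. There are constants $m,B^*$ and infinitely many times $u\in\bigcup_n[s_n,s_n+m]$ such that, whenever $u,\dots,t-1$ are greedy,*
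$$|\omega_t|\le B^*\varrho^{t-u}|\omega_u|,\qquad |\kappa_t|\ge\|\varphi_u\|_R|\omega_u| .$$

**Proof.** Choose integers $B^*$ and $L$ such that $\{\beta\le B^*\}$ has positive Gaussian measure and $L\ge\max\{2,4C_0B^*\}$. We claim that, for some $m$, infinitely many $u\in\bigcup_n[s_n,s_n+m]$ satisfy
$$|\kappa_u|\ge L\|\varphi_u\|_R|\omega_u| . \tag{18}$$
These times are stopping times, so by (P3) infinitely many of them also have $B_u\le B^*$. At late such times Proposition 6 gives $|\kappa_t|\ge|\kappa_u|/2$, and the proposition follows.

To prove the claim, let $m=d(M+1)$, with $M$ to be chosen, and suppose that (18) fails throughout all late windows $[s_n,s_n+m]$. In particular $\omega_{s_n}\ne0$. Late windows consist of greedy times, by (8) or because there are no more trials.

Let $(\zeta_1,\dots,\zeta_m)$ consist of $d$ consecutive copies of the pattern "$M$ zeros, then a one". By (P3), there is a subsequence along which $\xi_{s_n+j}\to\zeta_j$ for all $j\le m$. Consider the normalized quantities
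$$\frac{\varphi_{s_n+j}}{\|\varphi_{s_n}\|_R},\qquad \frac{\omega_{s_n+j}}{|\omega_{s_n}|},\qquad \frac{\kappa_{s_n+j}}{\|\varphi_{s_n}\|_R|\omega_{s_n}|}.$$
By (10) and the failure of (18), for $j=0$ they converge along a further subsequence to limits $q_0,w_0,k_0$. Here $q_0$ is a polynomial of degree less than $d$ with $\|q_0\|_R=1$, and $w_0$ is a unit vector in the range of $S$.

The failure of (18) also makes the error in (16) of order $o(\|\varphi_t\|_R)$. Moreover, $V_tP_t$ converges to the pseudoinverse $S^+$. By Proposition 5, (13) and induction, the normalized quantities converge for every $j\le m$, and the limits satisfy
$$q_{j+1}=(I+\zeta_{j+1}D)q_j,\qquad w_{j+1}=(I+\zeta_{j+1}S)w_j,\qquad k_{j+1}=k_j-q_j(S^+)w_j,$$
$$|k_j|\le L\|q_j\|_R|w_j|\le4^dL .$$

Choose a unit eigenvector $v$ of $S$, with eigenvalue $1/\lambda>0$, such that $|v^\top w_0|\ge d^{-1/2}$. Then $|v^\top w_j|\ge d^{-1/2}$ for all $j$. During the run of zeros with index $i\in\{0,\dots,d-1\}$, the vector $w_j$ is constant and $q_j=(I+D)^iq_0$. So $k_j$ makes $M$ identical steps, and
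$$\big|\big((I+D)^iq_0\big)(\lambda)\big|\le 2\cdot4^d\sqrt d\,L/M\qquad(i=0,\dots,d-1). \tag{19}$$

The map $q\mapsto\max_{i<d}|((I+D)^iq)(\lambda)|$ is a norm on polynomials of degree less than $d$. Indeed, if it vanishes then $(D^iq)(\lambda)=0$ for all $i<d$, whereas for $q\ne0$ the polynomial $D^{\deg q}q$ is a nonzero constant. There are finitely many possible values of $\lambda$, and they do not depend on $M$. For large $M$, (19) therefore contradicts $\|q_0\|_R=1$. □

### 3.5. Consistency

**Proof of Theorem 1(i).** Suppose that $S\neq0$, and put $\bar\kappa_t=\max_k|P_tc_k|$. We know that $\bar\kappa_t\to0$. For large $t$,
$$\omega_t\text{ and }\bar\kappa_t\text{ are not both zero}, \tag{20}$$
since otherwise the range of $Q_t$ would be a proper subspace containing $\mathcal K_t=\mathbb R^d$.

*Finitely many trials.* Take a late time $u$ from Proposition 7. Since $\kappa_t\to0$ and $\varphi_u\ne0$ by (10), we have $\omega_u=0$. Proposition 6 then gives $\bar\kappa_t\ge\bar\kappa_u/2$ for all $t\ge u$. So $\bar\kappa_u=0$, contradicting (20).

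*Infinitely many trials.* Call $n$ *good* if $|\omega_{\tau_n}|\le\bar\kappa_{\tau_n}$. If $u\in[s_n,s_n+m]$ is a late time from Proposition 7, then by (10),
$$\bar\kappa_{\tau_{n+1}}\ge bu^{-d}|\omega_u|,\qquad |\omega_{\tau_{n+1}}|\le B^*\varrho^{\tau_{n+1}-u}|\omega_u| .$$
By Proposition 4, $\tau_{n+1}-\tau_n$ is at least a fixed positive power of $\tau_n$. Hence $n+1$ is good, and there are infinitely many good indices.

Let $n$ be large and good, and write $\tau=\tau_n$. By (20), $\bar\kappa_\tau>0$. Equations (2), (9) and (11)–(13) give
$$\bar\kappa_{\tau+1}\ge(1-Ch_\tau)\bar\kappa_\tau,\qquad |\omega_{\tau+1}|\le C(1+|\xi_{\tau+1}|)\bar\kappa_\tau .$$
Also $\sqrt{\ell_{\tau+1}}\le\sqrt{\ell_\tau}+C|\xi_{\tau+1}|\sqrt{h_\tau}$ by (2). So (9) yields, for every guess,
$$\|\varphi_{\tau+1}\|_R\le C(1+|\xi_{\tau+1}|)\,g_n,\qquad g_n:=h_{\tau_n}+\ell_{\tau_n}.$$

Put $B_n'=(1+|\xi_{\tau_n+1}|)^2B_{\tau_n+1}$. Propositions 2(c) and 4 give $\sum g_n^{3/4}<\infty$, and hence $\sum g_nB_n'<\infty$ by (P4). Applying Proposition 6 between $\tau_n+1$ and $\tau_{n+1}$, we get
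$$\bar\kappa_{\tau_{n+1}}\ge(1-e_n')\,\bar\kappa_{\tau_n},\qquad |\omega_{\tau_{n+1}}|\le CB_n'\varrho^{\tau_{n+1}-\tau_n}\,\bar\kappa_{\tau_n},$$
where $e_n'=Cg_nB_n'+\sum_{\tau_n<u<\tau_{n+1}}e_u$ is summable.

Since $B_n'=o(1/h_{\tau_n})$, the factor $B_n'\varrho^{\tau_{n+1}-\tau_n}$ tends to zero by (8). Thus $n+1$ is good as well. By induction all later indices are good, and
$$\liminf_{j\to\infty}\bar\kappa_{\tau_j}\ge\bar\kappa_{\tau_n}\prod_{j\ge n}(1-e_j')>0 .$$
This contradicts $\bar\kappa_t\to0$.

Hence $S=0$ almost surely, and (i) follows from (3). The statement on regret follows from (i) and $N_T=o(T)$. □

### 3.6. The number of models that is needed

It remains to show that the correct model does not suffice by itself. The mechanism is the one found by Keskin and Zeevi (2018) in scalar problems.

**Proposition 8.** *If $K=0$, then for every $\theta^*$ we have $\hat\theta_t\to0$ with positive probability.*

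**Proof.** Consider first the deterministic path on which every residual $\eta_t$ equals $-1$. On it,
$$|\hat\theta_{t+1}|\le(1-1/\operatorname{tr}V_{t+1})|\hat\theta_t|.$$
Since $\operatorname{tr}V_t=O(t)$, we get $\hat\theta_t\to0$. Then $\operatorname{tr}V_t=o(t)$, which gives $|\hat\theta_t|=O(1/t)$. So $\Sigma_t$ converges to a positive definite matrix $S$.

The actual residuals have positive conditional densities, and the state depends continuously on them. For each $\delta>0$ there is thus a time $s$ at which $|\hat\theta_s|<\delta$ and $\|\Sigma_s-S\|<\delta$ with positive probability.

Apply Lemma A.1 to $S$, and choose $B^*$ such that the event $\beta(\epsilon_{s+1},\epsilon_{s+2},\dots)\le B^*$ has positive probability. This event is independent of the previous one. We have $\hat\theta_{t+1}=(I+\eta_{t+1}\Sigma_{t+1})\hat\theta_t$, with $\eta_{t+1}=\epsilon_{t+1}+\hat\theta_t^\top(\theta^*-\hat\theta_t)$ and $\|\Sigma_{t+1}-\Sigma_t\|\le|\hat\theta_t|^2$. If $\delta$ is small and both events occur, induction shows that the hypothesis of the lemma holds at every step and that $|\hat\theta_{s+j}|\le B^*\varrho^j\delta$ for all $j$. □

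**Proof of Corollary 1.** By Proposition 8, at least one guess is needed. For $K\ge1$, Theorem 1 shows that learning is complete exactly when $\mathcal K=\mathbb R^d$.

The space $\mathcal K$ is the direct sum, over the eigenspaces of $V_{n_0}$, of the spans of the projections of $\hat\theta_{n_0},c_1,\dots,c_K$ on these eigenspaces. So $\mathcal K=\mathbb R^d$ requires $K+1\ge\mu$. If $K+1\ge\mu$, it holds for almost all guesses, because every projection of $\hat\theta_{n_0}$ is nonzero. If $\mu=1$, it holds for all guesses. □

### 3.7. Further remarks

The randomness of DBMS matters here. Den Boer and Sierag (2021, Section 3.2) also consider averaging the reward over the resampled data, and observe that this rule always selects $M^{(0)}$ when the reward is linear in the parameter, the estimator is unbiased and optimization is exact. That is the present situation, so by Proposition 8 the averaged rule fails however many guesses are supplied.

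Theorem 1 has three limitations. It gives no rate of convergence, and the waiting times in (8) suggest that learning can be very slow. The Bayesian embedding leaves a null set of parameters uncovered. Finally, assumption (1) is needed for the moment bound in Lemma A.1, and we do not know whether it can be dropped.

## 4. Concluding remarks

When DBMS generates its own data, a wrong model can be valuable even if its decision is poor and almost never selected. Each selection disturbs the estimate, and the greedy decisions that follow carry the disturbance into directions in which no experiment is made. In the problem studied here, the number of models needed is set by the symmetry of the initial design, and for generic designs it does not grow with the dimension. A natural next question is whether a bounded number of data-dependent models can also give a polynomial rate of convergence in every dimension.

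## Appendix A. A bound on products of random matrices

**Lemma A.1.** *For each $d$ and $\sigma_0\in(0,1/4]$ there are $\alpha>0$ and $\varrho\in(0,1)$ with the following property. For all $\sigma_1,\dots,\sigma_d\in\{0\}\cup[\sigma_0,1/4]$ there is a measurable function $\beta\ge1$ on $\mathbb R^{\mathbb N}$ such that:*

*(a) $\mathbb E\,\beta(\xi_1,\xi_2,\dots)^{3/4}<\infty$ for i.i.d. standard normal $\xi_j$.*

*(b) Let $S$ be symmetric with eigenvalues $\sigma_1,\dots,\sigma_d$, and let $P$ be the orthogonal projection on its range. If $\|A_j-(P+\xi_jS)\|\le\alpha(1+|\xi_j|)$ for $j\le m$, then*
$$\|A_m\cdots A_1\|\prod_{j\le m}\big(1+\alpha(1+|\xi_j|)\big)\le\beta(\xi_1,\xi_2,\dots)\,\varrho^m .$$

**Proof.** For all real $u$,
$$|1+u|^{3/4}\le1+\tfrac34u-\tfrac3{32}u^2+\tfrac5{128}u^3+\tfrac3{10}u^4 .$$
For $u\ge-1$ this follows from Taylor's theorem, even without the last term. For $u=-v\le-1$, use $(v-1)^{3/4}\le\frac14+\frac34(v-1)$. The left side then exceeds the cubic part by at most
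$$\tfrac32(v-1)+\tfrac{17}{128}v^4\le\tfrac{149}{512}v^4<\tfrac3{10}v^4,$$
because $v-1\le\frac{27}{256}v^4$. It follows that, for $\sigma\in[\sigma_0,1/4]$,
$$\mathbb E|1+\sigma\xi_1|^{3/4}\le1-\tfrac3{32}\sigma^2+\tfrac9{10}\sigma^4\le1-\sigma_0^2/27 . \tag{A.1}$$

Define i.i.d. nonnegative matrices $M_j$ by
$$(M_j)_{il}=\frac{1+\alpha(1+|\xi_j|)}{\varrho}\Big(|1+\sigma_i\xi_j|\,\mathbf 1\{i=l,\ \sigma_i>0\}+\alpha(1+|\xi_j|)\Big),$$
and put $\beta=\sum_{m\ge0}\mathbf 1^\top M_m\cdots M_1\mathbf 1$, where $\mathbf 1$ is the all-ones vector. In an orthonormal eigenbasis of $S$, the expression in large parentheses bounds $|(A_j)_{il}|$. This gives (b).

Let $\bar M$ have entries $\mathbb E[(M_1)_{il}^{3/4}]$. By (A.1), its row sums are less than one if $\alpha$ and $1-\varrho$ are small enough, depending only on $d$ and $\sigma_0$. Subadditivity of $y\mapsto y^{3/4}$ and independence then give $\mathbb E\beta^{3/4}\le\sum_m\mathbf 1^\top\bar M^m\mathbf 1<\infty$. □
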